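# The Optimal Gap-free Stable Share for Bandit Learning in Many-to-one Matching Markets with Substitutability

Claude

*Autonomous unpublished manuscript*

## Abstract

Known regret bounds for learning the player-optimal stable matching under substitutable preferences scale as $1/\Delta^2$, where $\Delta$ is the smallest preference gap in the market. A single near-tie therefore voids the guarantee of every player. We determine, up to a constant factor, what can be guaranteed with no assumption on the gaps.

Consider $N$ players, a horizon $T$, and $K$ arms with unknown choice functions that are substitutable and consistent. Let $d$ be a known bound on the number of players that one new applicant can evict from an arm, and put

$$\rho=\log N+\min\{d,n\}\log\left(2+\frac nd\right),\qquad n=\frac N{\log T}.$$

For $T\ge (NK)^9$, our algorithm gives every player, in expectation, an $\Omega(1/\rho)$ share of her player-optimal stable reward, up to an additive $O(\sqrt{\max\{N,K\}T\log T})$. It is decentralized, given player indices, public matching outcomes and a shared random seed. Its local computation may take exponential time. Conversely, for $K=N\le T$, no algorithm can guarantee more than an $O(1/\rho)$ share, even with a central platform.

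Where both bounds apply, the optimal share is thus $\Theta(1/\log N)$ under the law of aggregate demand. Under substitutability alone it is $\Theta(\min\{(\log T)/N,\,1/\log N\})$, so $2^{\Theta(N/\log N)}$ rounds are necessary and sufficient to match the one-to-one guarantee.

## 1 Introduction

In labor markets, school admissions and advertising platforms, an institution accepts a group of applicants, and its interest in one applicant depends on who else has applied. Substitutability is the standard condition under which such markets have stable matchings (Kelso & Crawford, 1982; Roth & Sotomayor, 1990). When applicants (players) must learn how much they value institutions (arms), the market becomes a multi-player bandit problem (Das & Kamenica, 2005; Liu et al., 2020).

Kong & Li (2024) showed how to learn the player-pessimal stable matching under substitutability. The recent algorithm RIFLE (Anonymous, n.d.), which is our starting point, reaches the player-optimal one with regret $O(\max\{N,K\}\log T/\Delta^2)$.

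That bound says nothing once $\Delta$ falls below $T^{-1/2}$. Since $\Delta$ is a minimum over all players, one nearly indifferent player is enough to cause this. The problem is inherent: her choice can decide the stable partners of others, so exact stable regret is linear in the worst case (Liu et al., 2020). The natural question is then what *share* of her stable reward each player can be promised. For one-to-one markets the answer is $\Theta(1/\log N)$ (Lin et al., 2024). We know of no nontrivial bound under substitutability.

The RIFLE paper identifies the difficulty specific to this setting: the players must find out which groups an arm accepts together. RIFLE avoids the difficulty by exploring with one player per arm and letting deferred acceptance assemble the groups at the end. Without a gap, the rankings that deferred acceptance needs may never become available, and the groups have to be found in another way.

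We determine the cost of finding them. Under the assumptions stated in the abstract, the optimal share is $\Theta(1/\rho)$, simultaneously in the market size $N$, the horizon $T$ and the eviction bound $d$. Three consequences follow.

- **Given enough time, substitutability costs only a constant factor.** Every substitutable market admits an $\Omega(1/\log N)$ share, even though the counting arguments used for one-to-one markets fail when one applicant can evict many.
- **The time required is exponential.** At polynomial horizons the optimal share over all substitutable markets is $\Theta((\log N)/N)$. This is barely better than letting the players take turns.
- **Evictions govern the transition.** At polynomial horizons and for $d\le N^{0.99}$, the optimal share is $\Theta(1/(d\log N))$. The case $d=1$ is the law of aggregate demand.

Our algorithm, LIFT (Lotteries with Iterated Floors and Tests), does not need to know whether a gap exists. If one does, LIFT also attains the regret order of RIFLE, up to a term independent of $T$. Table 1 compares the guarantees.

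## 2 Related Work

**Table 1.** Guarantees with and without a gap. Here $D\le\max\{N,K\}$ is given in Definition 5.1, and # marks a centralized algorithm. The definition of $\Delta$ varies between papers. Terms independent of $T$ are omitted. The last row is subject to the conditions of Theorems 5.3 and 5.4.

| Reference | Arm preferences | Regret with a gap | Share without a gap | Additive loss |
|---|---|---|---|---|
| Kong & Li (2023) | one-to-one | $O(K\log T/\Delta^2)$ | none | |
| Lin et al. (2024) # | one-to-one, known | $O(K\log T/\Delta^2)$, large $\Delta$ | $\Theta(1/\log N)$ | $\tilde O(K^{1/3}T^{2/3})$ |
| Kong & Li (2024) | substitutable | $O(NK\log T/\Delta^2)$, pessimal | none | |
| RIFLE | substitutable | $O(D\log T/\Delta^2)$ | none | |
| **This paper** | substitutable, unknown | $O(D\log T/\Delta^2)$ | $\Theta(1/\rho)$ | $O(\sqrt{DT\log T})$ |

Gap-dependent bounds on player-optimal regret were obtained for decentralized one-to-one markets by Zhang et al. (2022) and Kong & Li (2023). Wang et al. (2022) and Kong & Li (2024) studied many-to-one markets. Athanasopoulos et al. (2026) replace the minimum gap by finer instance-dependent quantities.

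The closest work is Lin et al. (2024), who introduced the stable share and approximate stable regret for one-to-one markets. See also Lin et al. (2026) for contextual markets. Lin et al. (2024) show that lotteries over stable matchings guarantee only an $O(1/N)$ share, so unstable matchings must be allowed. They also prove a trade-off between exact and approximate regret on markets with four players. It does not constrain results that, like ours, give up a constant factor in the share.

We use two of their ideas. Our second phase adapts their method of duplicating arms, and our lower bound builds on their recursive instance. Duplication alone gives a share of order $1/(d\log N)$, which is worse than taking turns when $d=N$.

Our third phase combines tools from other areas:

- Giving each player her best partner from several stable matchings is Conway's lattice operation (Knuth, 1976).
- Sampling at a random scale to isolate one object appears in radio broadcast (Bar-Yehuda et al., 1992) and unique coverage (Demaine et al., 2008).
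- Lemma A.4 uses the stable lotteries of Cheng et al. (2019), with a thresholding step in the spirit of Jiang et al. (2020).
- Lemma A.5 is an Occam argument (Blumer et al., 1987).

Hiding a random bipartition from an oracle algorithm, as in our lower bound, is familiar from submodular optimization (Feige et al., 2011).

## 3 Problem Setting

There are players $i\in[N]$, with $N\ge2$, and arms $j\in[K]$. We write $S+i$ for $S\cup\{i\}$, $\log$ for the binary logarithm, and $H_k=\sum_{q=1}^k1/q$.

In each of $T$ rounds, every player proposes to one arm or abstains. An arm $j$ with applicant set $S$ accepts $\mathrm{Ch}_j(S)\subseteq S$. An accepted player $i$ receives an independent 1-subgaussian reward $X_i(t)$ with mean $\mu_{i,j}\in(0,1]$. All other players receive $0$. We use $j=0$ for being unmatched and set $\mu_{i,0}=0$.

The players know $N$, $K$ and $T$, have distinct indices, and share a random seed. As in RIFLE, they see after each round who was accepted by which arm. They know neither the means nor the choice functions.

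**Definition 3.1** (Substitutable market). Every choice function satisfies, for all $S\subseteq S'$:

- **(S)** *Substitutability:* $\mathrm{Ch}_j(S')\cap S\subseteq \mathrm{Ch}_j(S)$.
- **(C)** *Consistency:* if $\mathrm{Ch}_j(S')\subseteq S$, then $\mathrm{Ch}_j(S)=\mathrm{Ch}_j(S')$.

Condition (C) holds automatically when an arm picks its most preferred subset under a strict preference order.

**Definition 3.2** (Eviction bound). An integer $d\ge1$ is an eviction bound if $|\mathrm{Ch}_j(S)\setminus \mathrm{Ch}_j(S+i)|\le d$ for all $j$, $S$ and $i$.

The players are given an eviction bound. The value $d=N$ is always valid. Under (S) and (C), the value $d=1$ is valid exactly when $|\mathrm{Ch}_j(S)|$ is nondecreasing in $S$. This is the law of aggregate demand (Hatfield & Milgrom, 2005), and it covers responsive preferences.

An *assignment* is a vector $m\in\{0,\dots,K\}^N$. It is *stable* if $\mathrm{Ch}_j(m^{-1}(j))=m^{-1}(j)$ for every $j\in[K]$, and no pair satisfies both $\mu_{i,j}>\mu_{i,m_i}$ and $i\in \mathrm{Ch}_j(m^{-1}(j)+i)$.

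In *deferred acceptance* (DA), each player repeatedly proposes to her best arm that has not rejected her. We use the classical fact that, under (S), (C) and strict player preferences, DA ends in a stable matching that every player weakly prefers to every other stable matching (Roth & Sotomayor, 1990, Chapter 6; Aygün & Sönmez, 2013).

Let $\mu_i^*$ be the maximum of $\mu_{i,m_i}$ over stable $m$. We allow ties among the means. Without ties, $\mu_i^*$ is the reward of $i$ in the player-optimal stable matching. The regret against a share $\alpha$ is

$$R_i^\alpha(T)=\alpha T\mu_i^*-\mathbb E\left[\sum_{t=1}^TX_i(t)\right].$$

Thus $R_i^1(T)$ is the usual player-optimal stable regret.

## 4 Algorithm

LIFT works in epochs of increasing accuracy. Each epoch produces public estimates $\hat\mu$. If these determine all rankings, the players run DA and commit. Otherwise they build a lottery over proposals and play it until the next epoch.

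Progress in building the lottery is recorded by a vector of *floors* $u\in\mathbb R_{\ge0}^N$. The floor $u_i$ is the reward level of which player $i$ has already been secured a share. We say that $u$ has *deficit at most $s$* if

$$|\{i:\hat\mu_{i,m_i}>u_i\}|\le s\qquad\text{for every stable }m.$$

Stability here refers to the true means. The goal is to push the deficit below one. Phase 2 halves the deficit bound at a cost proportional to $d$. Phase 3 halves it at a cost roughly proportional to $s/\log T$. LIFT switches from the first method to the second when $s$ is about $d\log T$.

### 4.1 Exploration Phase

Following RIFLE, we call $(i,j)$ *explorable* if $i\in\mathrm{Ch}_j(\{i\})$. By (S), no other pair is ever matched. Let $D$ be the maximum degree of the bipartite graph of explorable pairs. By Kőnig's edge-coloring theorem, this graph splits into $D$ one-to-one matchings.

A player can announce one bit per round while the others abstain, by proposing to an explorable arm or not. All later steps depend only on public information and the seed, so each player can carry them out locally.

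Set

$$r=\tfrac14\log T,\qquad s_h=N/2^h,\qquad \tau_\ell=4^\ell\lceil32\ln T\rceil,$$

$$h_0=\min\{h\ge0:s_h\le dr\},\qquad h_1=\min\{h\ge0:s_h\le r\}.$$

**Algorithm 1: LIFT**

1. Each player in turn proposes alone to each arm. Split the explorable pairs into $D$ matchings.
2. For epochs $\ell=1,2,\dots$, with $\eta=2^{1-\ell}$, perform steps 3–6.
3. Play each of the $D$ matchings $\tau_\ell$ times.
4. For each explorable pair, round this epoch's empirical mean to the nearest multiple of $2^{-\ell}$ in $[0,1]$. Announce the result $\hat\mu_{i,j}$ in $\ell+1$ bits. Set $\hat\mu_{i,j}=0$ for all other pairs and for $j=0$.
5. If, for every player, the estimates of any two explorable arms differ by more than $\eta$, run DA on the explorable pairs with the estimated rankings. Keep its outcome until time $T$.
6. Otherwise spend exactly $D\tau_{\ell+1}$ rounds on the following, stopping wherever this budget ends.
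   - Call Algorithm 2 to obtain floors.
   - Update the floors by Algorithm 3 with $(s,k)=(s_h,2^{h+2})$ for $h=h_0,\dots,h_1-1$, and then once with $(s,k)=(r,2N)$.
   - Each call returns a lottery and a weight. In each remaining round, pick one of these lotteries with probability proportional to its weight and play a fresh draw.

### 4.2 Layered Deferred Acceptance Phase

This phase simulates DA on several copies of each arm, with a small penalty on later copies. One simulated proposal costs one real round, in which the newcomer and the players held by the copy propose to the real arm.

**Algorithm 2: Layered deferred acceptance**

1. Let $L=2dh_0+1$. Create copies $(j,l)$ for $j\in\{0,\dots,K\}$ and $l\in[L]$. Copies of $j\ge1$ use $\mathrm{Ch}_j$. Copies of $0$ accept everyone.
2. Player $i$ ranks the copies by decreasing $\hat\mu_{i,j}-l\eta$. Ties go to smaller $l$, then to smaller $j$.
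3. Run DA, one proposal at a time. Let $(j_i,l_i)$ be the copy that finally holds $i$.
4. Return the floors $u_i=\hat\mu_{i,j_i}+L\eta$, the weight $L$, and the following lottery: draw $l$ uniformly from $[L]$, and let each $i$ with $l_i=l$ and $j_i\ne0$ propose to $j_i$.

### 4.3 Phase of Testing and Isolating

For an assignment $m$ and an arm $j$, define

$$C_j(m)=m^{-1}(j)\cup\{i:\hat\mu_{i,j}>\hat\mu_{i,m_i}+\eta\}.$$

If $m$ is stable and the estimates are accurate, applicants from $C_j(m)$ cannot evict anyone in $m^{-1}(j)$. Several stable matchings can therefore be played at once, provided that a player proposes only when one of them is clearly her best.

The players do not know the stable matchings, so they use all assignments that survive random tests of this property. A small deficit makes the tests effective, because few of the relevant applicants then lie outside $C_j(m)$.

A *$\theta$-sample* of a set keeps each element independently with probability $\theta$.

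**Algorithm 3: Test and isolate** (input: floors $u$ and parameters $s\ge r$, $k$)

1. Put $\theta=r/(2s)$ and $M=\lceil2^{r+1}(N\ln(K+1)+4\ln T)\rceil$. Define
$$g_i(m)=\max\{\hat\mu_{i,m_i}-u_i,0\},\qquad E_j=\{i:\hat\mu_{i,j}>u_i+\eta\}.$$
2. For each $(i,j)\in[N]\times[K]$, repeat the following test $M$ times. Draw a $\theta$-sample $R$ of $E_j$ and let $R+i$ propose to $j$. If $i$ is rejected, discard every assignment $m$ with $m_i=j$ and $R\subseteq C_j(m)$.
3. Let $V$ be the set of remaining assignments with $|\{i:g_i(m)>0\}|\le s$.
4. Choose a distribution $\pi$ on lists $(m^1,\dots,m^k)\in V^k$ such that
$$\mathbb E_\pi\left|\left\{i:g_i(m)>\max_ag_i(m^a)\right\}\right|\le\frac N{k+1}\qquad\text{for every }m\in V.\tag{1}$$
5. Return the floors $u_i'=u_i+2\,\mathbb E_\pi\max_ag_i(m^a)$, the weight $w=4H_k/\theta$, and the following lottery.
   - Draw a list from $\pi$.
   - Draw $q\in[k]$ with probability $1/(qH_k)$, and then a uniform $q$-subset $Q\subseteq[k]$.
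   - Let $\sigma_i$ be the largest minus the second largest of the values $g_i(m^a)$, $a\in Q$, counted with multiplicity. If $q=1$, the second largest is $0$.
   - Draw an independent $\theta$-sample $G$ of $[N]$. Each $i\in G$ with $\sigma_i>\eta$ proposes to $m^a_i$, where $a\in Q$ maximizes $g_i(m^a)$.

## 5 Theoretical Results

The bounds use the following quantities.

**Definition 5.1** (Degree and gap). $D$ is the maximum degree of the graph of explorable pairs, written $\max\{N',K'\}$ in the RIFLE paper. The gap $\Delta$ is the minimum of $|\mu_{i,j}-\mu_{i,j'}|$ over players $i$ and distinct arms $j,j'$ explorable for $i$. If there are no such arms, $\Delta=1$.

**Definition 5.2** (Share ratio). With $n=N/\log T$,

$$\rho=\rho(N,d,T)=\log N+\min\{d,n\}\log(2+n/d).$$

Note that $\rho=O(N)$. All constants hidden in the next two theorems are absolute.

**Theorem 5.3** (Upper bound). *In the model of Section 3, let $T\ge(NK)^9$. There is $\alpha=\Omega(1/\rho)$, depending only on $N,d,T$, such that in every substitutable market with eviction bound $d$, LIFT gives every player*

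$$R_i^\alpha(T)\le O\left(\sqrt{DT\log T}\right).\tag{2}$$

*If $\Delta>0$, the same algorithm also gives*

$$R_i^1(T)\le O\left(\frac{D\log T}{\Delta^2}+NK\log^2\frac2\Delta\right).\tag{3}$$

**Theorem 5.4** (Lower bound). *Let $2\le N=K\le T$ and $d\ge1$. Consider any algorithm, possibly centralized, that learns the choice functions only by observing the outcomes of proposals. There is a substitutable market with eviction bound $d$, strict preferences and Gaussian rewards in which some player has $\mu_i^*=1$ and*

$$\mathbb E\left[\sum_{t=1}^TX_i(t)\right]\le O(T/\rho).$$

The proofs are in Appendices A and B.

For $K=N$ and $T\ge N^{18}$, the additive term in (2) is $O(T/N)$, and hence $O(T/\rho)$. The two theorems therefore match: the largest share attainable with this additive term is $\Theta(1/\rho)$. In this range they give the following values.

| Class of markets | Optimal share |
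|---|---|
| Law of aggregate demand ($d=1$) | $\Theta(1/\log N)$ |
| $d\le N^{0.99}$ and $T=N^{O(1)}$ | $\Theta(1/(d\log N))$ |
| All substitutable markets ($d=N$) | $\Theta(\min\{(\log T)/N,\ 1/\log N\})$ |

The second term of $\rho$ is entirely the price of not knowing the choice functions. If they are known, the tests can be simulated without using any rounds. One may then set $r=N$, and the proof of (2) gives $\alpha=\Omega(1/\log N)$ for every $d$.

Substitutability is what makes a logarithmic share possible. To see this, let arm $j<N$ always accept player $N$, accept player $j$ only together with player $N$, and reject everyone else. At most one of the players $1,\dots,N-1$ is matched in any round. Yet player $j$ has a stable partner whenever player $N$ slightly prefers arm $j$. The change of measure in Appendix B.3 then caps the share at $O(1/N)$ at every horizon, even with known choice functions.

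## 6 Conclusions

For $K=N$ and $T\ge N^{18}$, we have determined up to a constant factor the share of the player-optimal stable reward that can be guaranteed in substitutable markets without a preference gap. Gap-dependent bounds make these markets look as easy as one-to-one markets. Without a gap, the two classes are separated by an exponential learning time, and the separation is governed by how many players one applicant can evict.

Our upper bound counts rounds, and Algorithm 3 optimizes over exponentially many assignments. Algorithm 2 alone, with $h_0=\lfloor\log N\rfloor+1$, runs in polynomial time and gives the share $\Omega(1/(d\log N))$. This is optimal in the first two rows of the table above. We leave open whether the remaining range admits computation polynomial in $T$, and what it costs to adapt to an unknown $d$.

## References

- Anonymous (n.d.). Player-optimal stable regret for bandit learning in many-to-one matching markets with substitutability. Manuscript.
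- A. Athanasopoulos, A.-M. George, C. Dimitrakakis (2026). Probably correct optimal stable matching under two-sided uncertainty. arXiv:2607.04824.
- O. Aygün, T. Sönmez (2013). Matching with contracts: Comment. *American Economic Review*.
- R. Bar-Yehuda, O. Goldreich, A. Itai (1992). On the time-complexity of broadcast in multi-hop radio networks. *JCSS*.
- A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth (1987). Occam's razor. *Information Processing Letters*.
- Y. Cheng, Z. Jiang, K. Munagala, K. Wang (2019). Group fairness in committee selection. *EC*.
- S. Das, E. Kamenica (2005). Two-sided bandits and the dating market. *IJCAI*.
- E. Demaine, U. Feige, M. Hajiaghayi, M. Salavatipour (2008). Combination can be hard: Approximability of the unique coverage problem. *SIAM J. Computing*.
- U. Feige, V. Mirrokni, J. Vondrák (2011). Maximizing non-monotone submodular functions. *SIAM J. Computing*.
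- J. Hatfield, P. Milgrom (2005). Matching with contracts. *American Economic Review*.
- Z. Jiang, K. Munagala, K. Wang (2020). Approximately stable committee selection. *STOC*.
- A. Kelso, V. Crawford (1982). Job matching, coalition formation, and gross substitutes. *Econometrica*.
- D. Knuth (1976). *Mariages stables*. Presses de l'Université de Montréal.
- F. Kong, S. Li (2023). Player-optimal stable regret for bandit learning in matching markets. *SODA*.
- F. Kong, S. Li (2024). Improved bandits in many-to-one matching markets with incentive compatibility. *AAAI*.
- S. Lin, S. Mauras, N. Merlis, V. Perchet (2024). Stable matching with ties: Approximation ratios and learning. arXiv:2411.03270.
- S. Lin, S. Mauras, V. Perchet, N. Merlis (2026). Adaptive bandit algorithms for contextual matching markets. arXiv:2605.28290.
- L. Liu, H. Mania, M. Jordan (2020). Competing bandits in matching markets. *AISTATS*.
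- A. Roth, M. Sotomayor (1990). *Two-Sided Matching*. Cambridge University Press.
- Z. Wang, L. Guo, J. Yin, S. Li (2022). Bandit learning in many-to-one matching markets. *CIKM*.
- Y. Zhang, S. Wang, Z. Fang (2022). Matching in multi-arm bandit with collision. *NeurIPS*.

## A Proof of Theorem 5.3

We treat the three phases in turn and then add up the rewards. The case $D=0$ is trivial, so assume $D\ge1$. At most $\log T$ epochs begin, because step 3 of epoch $\ell$ takes at least $4^\ell$ rounds. Also $r\ge2$, because $T\ge2^9$.

### A.1 Analysis of Phase 1 (Algorithm 1)

Let $\mathcal F_1$ be the event that, in some epoch, an explorable pair has $|\hat\mu_{i,j}-\mu_{i,j}|>\eta/2$.

**Lemma A.1** (Accuracy). $\mathbb P(\mathcal F_1)\le2T^{-3}$.

*Proof.* An empirical mean in epoch $\ell$ errs by more than $2^{-\ell-1}$ with probability at most $2\exp(-\tau_\ell4^{-\ell}/8)\le2T^{-4}$. Clipping to $[0,1]$ does not increase the error, and rounding adds at most $2^{-\ell-1}$. There are at most $NK\log T\le T$ estimates. ∎

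**Lemma A.2** (Harmless applicants). *On $\neg\mathcal F_1$, let $m$ be stable, $j\in[K]$ and $S\subseteq C_j(m)$. Then $S\cap m^{-1}(j)\subseteq\mathrm{Ch}_j(S)$.*

*Proof.* The pairs matched by $m$ are explorable, by (S). Take $i\in C_j(m)\setminus m^{-1}(j)$. Then $\hat\mu_{i,j}>0$, so $(i,j)$ is explorable, and accuracy gives $\mu_{i,j}>\mu_{i,m_i}$. By stability, $i$ is rejected from $m^{-1}(j)+i$. By (S), she is rejected from $C_j(m)$.

Hence $\mathrm{Ch}_j(C_j(m))\subseteq m^{-1}(j)$. Condition (C) gives $\mathrm{Ch}_j(C_j(m))=\mathrm{Ch}_j(m^{-1}(j))=m^{-1}(j)$. Now apply (S) to $S\subseteq C_j(m)$. ∎

### A.2 Analysis of Phase 2 (Algorithm 2)

**Lemma A.3** (Layered lottery). *Algorithm 2 uses at most $NKL$ rounds. On $\neg\mathcal F_1$, its floors have deficit at most $s_{h_0}$, and its lottery gives player $i$ expected reward at least $u_i/L-2\eta$.*

*Proof.* Each player proposes to each copy at most once, and copies of $0$ need no real round. This bounds the number of rounds.

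By (S), $\mathrm{Ch}_j(P+i)\subseteq\mathrm{Ch}_j(P)+i$. By (C), it follows that $\mathrm{Ch}_j(P+i)=\mathrm{Ch}_j(\mathrm{Ch}_j(P)+i)$. Thus a copy always holds $\mathrm{Ch}_j(P)$, where $P$ is the set of all players who have proposed to it. By (C), a held set is accepted in full when it applies alone. Player $i$ therefore receives $\mu_{i,j_i}/L\ge u_i/L-2\eta$ in expectation.

For the deficit, fix a stable $m$. Let $U_l$ be the set of players $i$ who proposed to $(m_i,l)$. Earlier copies of an arm rank higher, so $U_1\supseteq U_2\supseteq\dots\supseteq U_L$. A player with $\hat\mu_{i,m_i}>u_i$ ranks $(m_i,L)$ above her final copy, so she belongs to $U_L$. It suffices to show $|U_L|\le N/2^{h_0}$.

Fix $l\ge2$ and $j\in[K]$. Let $A$ be the set finally held by $(j,l)$, and put

$$Y=U_l\cap m^{-1}(j),\qquad A'=\{i\in A:\hat\mu_{i,j}\le\hat\mu_{i,m_i}+\eta\}.$$

The set $Y\cup(A\setminus A')$ lies in $C_j(m)$, so all of $Y$ is accepted from it by Lemma A.2. Add the members of $A'\setminus Y$ one at a time. The resulting set is $Y\cup A$. All its members proposed to $(j,l)$, so (C) gives $\mathrm{Ch}_j(Y\cup A)=A$.

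Each addition evicts at most $d$ players, so $|Y\setminus A|\le d\,|A'\setminus Y|$. Since $Y\cap A\subseteq A'$, we obtain $|Y|\le d\,|A'|$.

Let $Z_l$ be the union of the sets $A'$ over $j\in[K]$. No player with $m_i=0$ belongs to $U_l$, because $(0,1)$ never rejects. Summing over $j$ gives $|Z_l|\ge|U_l|/d$.

Each $i\in Z_l$ ranks $(m_i,l-1)$ above the copy that holds her, by the definition of $A'$ and the tie-breaking rule. Hence $Z_l\subseteq U_{l-1}$. The sets $Z_l$ are disjoint, since each player is held by one copy. For $1\le l\le L-2d$, it follows that

$$|U_l|\ge\sum_{l'=l+1}^{l+2d}|Z_{l'}|\ge\frac1d\sum_{l'=l+1}^{l+2d}|U_{l'}|\ge2\,|U_{l+2d}|.$$

Apply this $h_0$ times, starting from $|U_1|\le N$. ∎

### A.3 Analysis of Phase 3 (Algorithm 3)

**Lemma A.4** (Deficit reduction). *A distribution satisfying (1) exists. On $\neg\mathcal F_1$, if $u$ has deficit at most $s$, then $u'$ has deficit at most $2N/(k+1)$.*

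*Proof.* The set $V$ is finite, and it contains the all-zero assignment. Consider the zero-sum game in which a minimizer picks a list in $V^k$, a maximizer picks $m\in V$, and the payoff is the cardinality in (1).

Against any mixed strategy $\nu$ of the maximizer, draw the list from $\nu^{\otimes k}$. For each player, the $k+1$ values $g_i(m),g_i(m^1),\dots,g_i(m^k)$ are then i.i.d. The first is the strict maximum with probability at most $1/(k+1)$. The minimax theorem now gives $\pi$.

Let $m$ be stable. No test discards it, by Lemma A.2. Since $u$ has deficit at most $s$, we have $m\in V$. If $\hat\mu_{i,m_i}>u_i'$, then $g_i(m)>2\,\mathbb E_\pi\max_ag_i(m^a)$. Markov's inequality gives $\mathbb P_\pi(g_i(m)>\max_ag_i(m^a))\ge1/2$. By (1), there are at most $2N/(k+1)$ such players. ∎

For an assignment $m$ and a player with $m_i=j\ne0$, define

$$e(m,i)=\mathbb P\Big(i\notin\mathrm{Ch}_j\big((G\cap E_j\cap C_j(m))+i\big)\Big),$$

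where $G$ is a $\theta$-sample of $[N]$. Let $\mathcal F_2$ be the event that some completed call of Algorithm 3 has $e(m,i)>1/2$ for some $m\in V$ and some $i$.

**Lemma A.5** (Reliability of the tests). $\mathbb P(\mathcal F_2)\le T^{-2}$.

*Proof.* Condition on the history before a call. Fix an assignment $m$ with $|\{i':g_{i'}(m)>0\}|\le s$, and a player with $m_i=j\ne0$ and $e(m,i)>1/2$.

Every $i'\in E_j\setminus C_j(m)$ satisfies

$$\hat\mu_{i',m_{i'}}+\eta\ge\hat\mu_{i',j}>u_{i'}+\eta,$$

and so has $g_{i'}(m)>0$. Hence $|E_j\setminus C_j(m)|\le s$.

A test of $(i,j)$ discards $m$ when $R$ avoids this set and $i$ is rejected. The parts of $R$ inside and outside $C_j(m)$ are independent. The test therefore discards $m$ with probability at least

$$(1-\theta)^s\,e(m,i)\ge\tfrac12\,4^{-\theta s}=2^{-r-1},$$

where we used $1-\theta\ge4^{-\theta}$ for $0\le\theta\le1/2$.

So $m$ survives all $M$ tests with probability at most $(K+1)^{-N}T^{-4}$. Take a union bound over at most $N(K+1)^N$ pairs $(m,i)$ and at most $T$ calls, and use $N\le T$. ∎

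**Lemma A.6** (Reward from isolation). *On $\neg\mathcal F_1\cap\neg\mathcal F_2$, the lottery of Algorithm 3 gives player $i$ expected reward at least $(u_i'-u_i)/w-2\eta$.*

*Proof.* Fix the list and $Q$. We first show that, for every arm $j$ and every $a\in Q$,

$$\text{all applicants to }j\text{ lie in }G\cap E_j\cap C_j(m^a).\tag{4}$$

Suppose $i'$ proposes to $j=m^b_{i'}$, where $b$ is her maximizer. Then $i'\in G$. Also $g_{i'}(m^b)\ge\sigma_{i'}>\eta$, so $i'\in E_j$. If $a=b$, then $m^a$ assigns $i'$ to $j$. If $a\ne b$, then

$$\hat\mu_{i',j}-u_{i'}>\eta+g_{i'}(m^a)\ge\eta+\hat\mu_{i',m^a_{i'}}-u_{i'}.$$

In both cases $i'\in C_j(m^a)$, which proves (4).

Now suppose $\sigma_i>\eta$, with maximizer $a$ and $j=m_i^a$. Player $i$ proposes with probability $\theta$. The event defining $e(m^a,i)$ does not depend on whether $i\in G$. By (4) and (S), she is accepted with conditional probability at least $1-e(m^a,i)\ge1/2$. Her mean reward on acceptance is $\mu_{i,j}\ge\hat\mu_{i,j}-\eta\ge\sigma_i-\eta$.

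Her expected reward is thus at least $\frac\theta2(\sigma_i-\eta)$. This bound also holds when $\sigma_i\le\eta$, because all means are nonnegative.

It remains to average over $Q$. Put $f(Q)=\max_{a\in Q}g_i(m^a)$ and $f(\emptyset)=0$. Then

$$\sigma_i(Q)=\sum_{a\in Q}\big(f(Q)-f(Q\setminus\{a\})\big).$$

Let $Q_q$ consist of the first $q$ entries of a uniform permutation of $[k]$. Given $Q_q$, the $q$-th entry is uniform in $Q_q$. Hence $\mathbb E\,\sigma_i(Q_q)=q\,\mathbb E[f(Q_q)-f(Q_{q-1})]$, and the average over $q$ telescopes:

$$\mathbb E\,\sigma_i(Q)=\sum_{q=1}^k\frac{\mathbb E\,\sigma_i(Q_q)}{qH_k}=\frac{f([k])}{H_k}.$$

Finally, $\mathbb E_\pi f([k])=(u_i'-u_i)/2$. The expected reward is therefore at least $\theta(u_i'-u_i)/(4H_k)-\theta\eta/2$. ∎

### A.4 Proof of Theorem 5.3

Let $W$ be the sum of the weights in step 6 of Algorithm 1. It depends only on $N$, $d$ and $T$.

**Lemma A.7** (The combined lottery). *We have $W=O(\rho)$. Building the lottery takes $O(N^2KT^{1/4}\log^2T)$ rounds. On $\neg\mathcal F_1\cap\neg\mathcal F_2$, it gives each player expected reward at least $\mu_i^*/W-3\eta$.*

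*Proof.* Since $H_{2^{h+2}}\le h+3$,

$$\begin{aligned}W&\le2dh_0+1+\sum_{h\ge h_0}\frac{8(h+3)s_h}{r}+8H_{2N}\\&=2dh_0+1+16(h_0+4)\frac{s_{h_0}}r+8H_{2N}.\end{aligned}$$

Here $s_{h_0}/r\le\min\{d,4n\}$. If $h_0\ge1$, its minimality gives $d\,2^{h_0-1}<N/r=4n$. In that case $d<4n$, $dh_0<4n$ and $h_0=O(\log(2+n/d))$. So in all cases $W=O(\rho)$ and $L=O(N)$.

There are at most $\log N+1$ calls of Algorithm 3. Each takes $NKM$ rounds, with $M=O(NT^{1/4}\log T)$. Together with Lemma A.3, this bounds the number of rounds.

By Lemma A.3, the first floors have deficit at most $s_{h_0}$. By Lemma A.4, the call with $(s_h,2^{h+2})$ reduces the deficit bound from $s_h$ to $s_{h+1}$. The last call therefore starts with deficit at most $s_{h_1}\le r$. It ends with deficit at most $2N/(2N+1)<1$.

The final floors $u^{\mathrm{fin}}$ thus satisfy $u_i^{\mathrm{fin}}\ge\hat\mu_{i,m_i}$ for every player and every stable $m$. Hence $u_i^{\mathrm{fin}}\ge\mu_i^*-\eta/2$.

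Average the reward bounds of Lemmas A.3 and A.6 with probabilities proportional to the weights. The floor increments telescope to give $u_i^{\mathrm{fin}}/W-2\eta\ge\mu_i^*/W-3\eta$. ∎

We now prove the theorem with $\alpha=1/(2W)$. Let $y_t\in[0,1]$ be the conditional mean of $X_i(t)$ given the history before round $t$ and before that round's random draws. Then $\mathbb E\sum_tX_i(t)=\mathbb E\sum_ty_t$. By Lemmas A.1 and A.5, $\mathbb P(\mathcal F_1\cup\mathcal F_2)\le1/T$, so this event adds at most $1$ to either regret. We bound $\sum_ty_t$ on its complement.

If the test in step 5 succeeds, the true rankings of explorable arms are strict and equal the estimated ones. Other pairs can neither be matched nor block. DA therefore reaches the player-optimal stable matching after at most $NK$ rounds containing a rejection. From then on, $y_t=\mu_i^*$.

*Proof of (2).* From the second epoch on, each execution of step 3 follows an execution of step 6 of the same length. These executions of step 3 therefore take at most $T/2$ rounds in total.

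Step 1, the first exploration, the announcements, the lottery constructions and the final DA together take

$$O\big(D\log T+N^2KT^{1/4}\log^3T\big)=O\big(\sqrt{DT\log T}\big)$$

rounds. Here we used $D\le N^2K\le T^{2/9}$.

In every other round, either $y_t=\mu_i^*$, or the lottery of some epoch $\ell$ is played and $y_t\ge\mu_i^*/W-6\cdot2^{-\ell}$. The error terms sum to at most

$$6\sum_{\ell\ge1}2^{-\ell}\min\{T,D\tau_{\ell+1}\}=O\big(\sqrt{DT\log T}\big),$$

as one sees by splitting the sum into two geometric series where the minimum switches. Hence

$$\sum_ty_t\ge\frac{T\mu_i^*}{2W}-O\big(\sqrt{DT\log T}\big).$$

*Proof of (3).* The test in step 5 succeeds once $\Delta>4\cdot2^{-\ell}$. The first such $\ell$, call it $\ell^*$, satisfies $2^{\ell^*}\le8/\Delta$. The number of rounds before DA settles is at most

$$2NK+\sum_{\ell\le\ell^*}\big(5D\tau_\ell+NK(\ell+1)\big)=O\left(\frac{D\log T}{\Delta^2}+NK\log^2\frac2\Delta\right).$$

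Each of these rounds contributes at most $1$ to the regret. ∎

## B Proof of Theorem 5.4

We give one family of markets for each term of $\rho$. Both use the same arrangement of teams, which is a hypercube form of the recursive idea of Lin et al. (2024). The first family yields their logarithmic bound. In the second, each arm appears to have a small fixed capacity, but it accepts a much larger hidden group.

### B.1 Teams and Sites

Fix a team size $z\le N$, and let $h\ge0$ be the largest integer with $z\,2^{h-1}(h+2)\le N$. By maximality, $N/z<2^h(h+3)\le4^{h+1}$, so

$$h+2=\Omega\big(\log(2+N/z)\big).\tag{5}$$

The *sites* are the points of $\{0,1\}^h$. There is one team of $z$ players for each edge of this cube and one for each vertex, giving $2^{h-1}(h+2)$ teams.

- An edge team in direction $t$ has level $t$ and is incident to its two endpoints.
- A vertex team has level $h+1$ and is incident to its own site.

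Order the players by increasing level, keeping each team contiguous. Arms will be located at sites, and they reject all players from non-incident teams. We pad the market to $N$ players and $N$ arms with players and arms that are never matched.

For $\omega\in\{0,1\}^h$, define a *placement* of teams as follows. Site $\omega$ hosts its vertex team. A site $x\ne\omega$ that first differs from $\omega$ in coordinate $t$ hosts its edge team in direction $t$.

**Lemma B.1** (Placements). *For each $\omega$, no team is placed twice, and an unplaced team comes later in the order than the team hosted at each of its sites. Every team is placed for some $\omega$.*

*Proof.* Consider an edge in direction $t$. If its endpoints agree with $\omega$ before coordinate $t$, exactly one of them hosts it. Otherwise both endpoints host teams of level below $t$. An unplaced vertex team comes after the edge team hosted at its site. Finally, a team is placed whenever $\omega$ is one of its sites. ∎

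### B.2 Choice Functions

**First family.** Let $z=1$. Each site has one arm, which accepts its first incident applicant. This is a one-to-one market, and we take it as its own *reference market*. In any round, the fraction of team members who are matched is at most

$$\beta_1=\frac2{h+2}=O\left(\frac1{\log N}\right).$$

**Second family.** Let $c=4\lceil8\ln T\rceil$. If $c>4N$, then $n=O(1)$ and $\rho=O(\log N)$, so the first family suffices. Otherwise put

$$b=\min\{d,\lfloor4N/c\rfloor\},\qquad z=bc/4.$$

Give each player a color $\chi(i)\in\{0,1\}$. Each site $x$ has two arms, $(x,0)$ and $(x,1)$. Since $z\ge2$, there are $2^{h+1}\le N$ such arms.

Consider an incident applicant $i$ to arm $(x,\kappa)$, and let $B$ be the set of incident applicants ahead of her. Define the *load* $\lambda_i(B)$ by counting $1$ for each teammate of $i$ with color $\kappa$, and $b$ for every other member of $B$. The arm rejects $i$ exactly when

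$$|B|\ge c\quad\text{and}\quad\lambda_i(B)\ge z.\tag{6}$$

**Lemma B.2** (Validity). *These choice functions satisfy (S) and (C), and have eviction bound $b\le d$.*

*Proof.* Non-incident applicants affect no one, so we ignore them. Both conditions in (6) are monotone in $B$, which gives (S).

Suppose all of $B$ is ahead of $i$, and $i'$ equals $i$ or comes after her. Then

$$\lambda_{i'}(B)\ge\lambda_i(B).\tag{7}$$

Indeed, the two loads are equal if $i'$ is in the team of $i$. Otherwise, since teams are contiguous, every member of $B$ counts $b$ for $i'$.

By (7), the accepted applicants form a prefix, and this prefix alone causes the rejection of each later applicant. Deleting rejected applicants therefore changes nothing, which gives (C).

Suppose one new applicant evicts at least $b+1$ players. Let $i$ be the first of them and $i'$ the last. Let $B$ and $B'$ be the applicants ahead of them before the addition. Since $i$ is rejected after the addition, $|B|\ge c-1$ and $\lambda_i(B)\ge z-b$.

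The set $B'$ contains $B$ and at least $b$ more players. By (7), $|B'|\ge c$ and $\lambda_{i'}(B')\ge z$. So $i'$ was already rejected before the addition, a contradiction. ∎

In the *reference market* for this family, each arm accepts its first $c$ incident applicants. In any round of that market, the fraction of team members who are matched is at most

$$\beta_2=\frac{2^{h+1}c}{z\,2^{h-1}(h+2)}=\frac{16}{b(h+2)}.$$

We have $b=\Omega(\min\{d,n\})$ and $N/z\ge4N/(dc)=\Omega(n/d)$. By (5),

$$1/\beta_2=\Omega\big(\min\{d,n\}\log(2+n/d)\big).$$

**Lemma B.3** (Hidden groups). *Fix an arm and an applicant set. For a uniformly random coloring, the arm's choice differs from its reference choice with probability at most $T^{-4}$.*

*Proof.* Both rules accept the first $c$ incident applicants. They differ only if the next one is accepted under (6). This requires that fewer than $z/b=c/4$ of the first $c$ have the color opposite to that of the arm. By Hoeffding's inequality, this has probability at most $e^{-c/8}\le T^{-4}$. ∎

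### B.3 Proof of Theorem 5.4

Use the available family with the smaller fraction, and call this fraction $\beta$. Then $\beta=O(1/\rho)$. All rewards are Gaussian with variance one.

*Choosing the player.* Run the algorithm in the reference market with all means equal to $1$, and let $P_0$ be the law of its transcript. Some team member $i$ is matched in at most $\beta T$ rounds in expectation. By Lemma B.1, fix $\omega$ for which her team is placed.

*Choosing the choice functions.* In the first family, set $P_1=P_0$. In the second, draw a uniform coloring independently of the reference run. That run presents at most $NT$ applicant sets to the arms. By Lemma B.3, some fixed coloring $\chi$ changes a response in this run with $P_0$-probability at most $NT\cdot T^{-4}\le T^{-2}$.

Let $P_1$ be the transcript law under the choice functions of $\chi$, still with all means equal to $1$. Coupling the two runs until their first different response gives $\mathrm{TV}(P_0,P_1)\le T^{-2}$.

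*Choosing the means.* Each member of a team placed at site $x$ has a designated arm. It is the arm at $x$ in the first family, and the arm at $x$ with her color in the second. Give her mean $1$ at that arm. Choose all other means to be distinct numbers in $[1-\delta,1)$, where $\delta=(N^3T)^{-1/2}$.

Let $P_2$ be the resulting transcript law. At most $NT$ rewards are drawn, so the chain rule gives $\mathrm{KL}(P_1\|P_2)\le NT\delta^2/2$. Pinsker's inequality then gives $\mathrm{TV}(P_1,P_2)\le1/(2N)$.

*The stable reward.* We claim that DA never rejects a placed player in this market. Consider the first round in which it does. Up to and including that round, every placed player proposes only to her designated arm. By Lemma B.1, incident applicants from unplaced teams come after the hosted team.

In the first family, no one is therefore ahead of a placed player. In the second, only teammates with the arm's color are ahead of her, so her load is below $z$. In both cases she is accepted, a contradiction. Since the outcome of DA is stable, $\mu_i^*=1$.

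*The collected reward.* All means are at most $1$, so the expected reward of $i$ is at most her expected number of matched rounds. Under $P_2$, this is at most

$$T\big(\beta+\mathrm{TV}(P_0,P_2)\big)\le T\left(\beta+\frac1N\right)=O(T/\rho).\qquad∎$$
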